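# The Pareto Fronts of Sums of Convex Ratios

Claude

*Autonomous unpublished manuscript*

We consider linearly constrained multiobjective problems, in any number of variables, whose objectives are sums of affine functions and of ratios $f^2/g$ with $f$ and $g>0$ affine. For a smooth convex semialgebraic hypersurface with positive curvature and positive normals, we determine exactly when its compact parts, away from a nowhere dense exceptional set, lie on the Pareto fronts of such problems. The criterion is a weighted sum of squares identity. For two objectives it says that the curve lies above every real tangent of negative slope of its algebraic continuation.

Under the corresponding regularity assumptions we also characterize the objective functions that have an exact dual with convex quadratic constraints. Finally, in every dimension $n\ge2$, a convex body bounded by a nonsingular, positively curved component of an irreducible hypersurface $p=0$ is a projection of a finite intersection of ellipsoids if and only if $p$ does not change sign outside the body.

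*Key Words:* multiobjective duality, fractional programming, Pareto front, extended formulation, sums of squares

## 1. INTRODUCTION

G. Wanka and R. I. Boţ [18], continuing work of C. H. Scott and T. R. Jefferson [17] on sums of ratios, have constructed a dual for the linearly constrained multiobjective problem whose objectives are convex ratios $f^2/g$. In general this dual contains the conjugates of $f$ and $-g$. It becomes fully explicit when each ratio is a positive definite quadratic form divided by an affine function. Once the weights are fixed, only linear and convex quadratic constraints remain.

Our purpose is to find out how far this explicit theory reaches. A problem may take such a form only after new variables have been introduced. We therefore ask which Pareto fronts are produced by sums of these ratios on polyhedra of arbitrary dimension.

We answer this for smooth convex semialgebraic hypersurfaces $\Gamma\subset\mathbb R^m$ with positive curvature and positive normals. Let $\omega(\lambda)$ be the minimum of $\langle\lambda,\cdot\rangle$ on $\Gamma$, where $\sum_i\lambda_i=1$. By Theorem 5.1, all compact subsets of $\Gamma$ that avoid a nowhere dense set of multiple tangencies lie on such Pareto fronts if and only if, for a dense set of $y\in\Gamma$,

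$$\langle\lambda,y\rangle-\omega(\lambda)=\lambda_1\sigma_1+\dots+\lambda_m\sigma_m,$$

where the $\sigma_i$ are sums of squares of rational functions of $\lambda$ and $\omega$.

This condition involves real points of the algebraic continuation of $\Gamma$ that may be far from $\Gamma$. For two objectives it reduces to a condition on real tangent lines, which shows that no circular arc, however short, lies on such a front. In the positive direction, every convex polynomial is a minimum of sums of ratios, and has a convex quadratic dual, on each compact convex set where its Hessian is positive definite. We give no bound for the number of ratios, and we do not treat flat or nonsmooth points.

The closest earlier results concern larger classes of formulations. Helton and Nie [6, 7] proved that convex bodies with nonsingular, positively curved algebraic boundary have semidefinite lifts. Netzer and Sanyal [13] deduced the same for smooth hyperbolicity cones. Scheiderer [15] showed that second-order cones suffice in both cases, under a weaker smoothness assumption. For nonsingular boundaries, Theorem 7.1 says exactly when these cones can be replaced by ellipsoids. Representability by one convex quadratic inequality and linear constraints was studied by Del Pia and Poskin [4].

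Several ideas come from this literature. Section 3 adapts the correspondence between lifts and factorizations in [5]. Decompositions of tangent functions into squared differences occur in [15]. Their coefficients may depend on both points, whereas ours must depend on one point only, apart from the prescribed weights $\lambda_i$. Taylor's formula is combined with a matrix Positivstellensatz in [7]. Counting real points modulo two is a classical device (cf. [1]).

Section 2 introduces the problems and the fronts. Section 3 reduces the question to an identity for the duality gap of the scalarized problem, and section 4 decides when this identity exists. The characterization follows in section 5. Section 6 applies it to multiobjective duality, and section 7 treats convex bodies.

## 2. PROBLEM FORMULATION

Let $\mathcal A\subset\mathbb R^k\times\mathbb R^d$ be a polyhedron, with points $w=(x,z)$. A *ratio problem* is

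$$(P_x)\qquad \operatorname*{v-min}_{z:\ (x,z)\in\mathcal A}\ \Phi(x,z),\qquad \Phi_i(w)=\ell_i(w)+\sum_{j\in J_i}\frac{f_j^2(w)}{g_j(w)},\quad i=1,\dots,m.$$

The $J_i$ are disjoint finite sets, the functions $\ell_i,f_j,g_j$ are affine, and $g_j>0$ on $\mathcal A$. Denominators may be repeated, so the special case in [18, section 6] is included. The vector $x$ is a parameter. For $k=0$ we have a single multiobjective problem, and for $m=1$ we have an optimal value function of $x$.

**Definition 2.1.** A point $(x,y)$ is an *efficient value* if $y=\Phi(x,z)$ for a Pareto-minimal solution $z$ of $(P_x)$. It is a *properly efficient value* if $z$ can be chosen to minimize $\langle\lambda,\Phi(x,\cdot)\rangle$ for some $\lambda\in\operatorname{int}\mathbb R^m_+$.

**Definition 2.2.** Let $E$ be a real affine space of dimension at least two. A *patch* is a connected, embedded, semialgebraic $C^\infty$ hypersurface $S\subset E$ with a smooth semialgebraic family of affine *tangent functions* $L_\eta$, $\eta\in S$. We require that $L_\eta(\eta)=0$, that $L_\eta>0$ on $S\setminus\{\eta\}$, and that $L_\eta|_S$ has a positive definite Hessian at $\eta$.

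A patch is analytic, and the polynomials vanishing on it are the multiples of one irreducible polynomial $p$ (cf. [2, Chapter 8]). Let $\mathbb R(S)$ be the fraction field of $\mathbb R[E]/(p)$, and let $\Sigma$ be the set of sums of squares in this field. The *real continuation* of $S$ is

$$\widehat S=\{\zeta\in E:\ p(\zeta)=0,\ \nabla p(\zeta)\ne0\}.$$

A polynomial not divisible by $p$ has a nowhere dense zero set in both $S$ and $\widehat S$. We use the following form of Artin's theorem, a consequence of [2, Corollary 4.4.3].

**(A)** If a polynomial $g$ is positive on $S$, and $f\in\mathbb R(S)$ is nonnegative on a dense subset of $\widehat S\cap\{g>0\}$, then $f\in\Sigma+g\Sigma$.

**Definition 2.3.** A point $\eta\in S$ is *simple* if it has a neighbourhood $N$ in $E$ with $\widehat S\cap N\subset S$.

Points of $S$ with $\nabla p\neq0$ are simple. The simple points therefore form a dense open subset of $S$.

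**Definition 2.4.** A *front* is a patch $\Gamma\subset\mathbb R^k\times\mathbb R^m$ whose tangent functions $T_\gamma$, $\gamma\in\Gamma$, have the form

$$(x,y)\mapsto\langle\pi,x\rangle+\langle\lambda,y\rangle-\omega,\qquad \sum_{i=1}^m\lambda_i=1,\tag{1}$$

with all $\lambda_i>0$. A *real tangent* is a function (1), with no sign restriction on $\lambda$, whose zero set is tangent to $\widehat\Gamma$ at some point. A point $\gamma\in\Gamma$ is *ordinary* if all real tangents sufficiently close to $T_\gamma$ are tangent functions of $\Gamma$.

The functions (1) form an affine space $E^*$ with coordinates $(\pi,\lambda,\omega)$. Put $\Gamma^*=\{T_\gamma:\gamma\in\Gamma\}$.

**Lemma 2.1.** *The set $\Gamma^*$ is a patch in $E^*$, with tangent function $L_\eta(\zeta)=\zeta(\gamma)$ at $\eta=T_\gamma$. The set of real tangents and the real continuation of $\Gamma^*$ have the same closure. In particular, $\gamma$ is ordinary if and only if $T_\gamma$ is simple.*

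*Proof.* The function $(\gamma,\gamma')\mapsto T_{\gamma'}(\gamma)$ is nonnegative and vanishes exactly on the diagonal. Its Hessian there has the form $\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$ with $H\succ0$. Hence $\gamma'\mapsto(\pi,\lambda)$ is a local diffeomorphism into the hyperplane $\sum\lambda_i=1$. It is injective because $\gamma'$ is the only minimizer of $T_{\gamma'}$ on $\Gamma$. Thus $\Gamma^*$ is the graph of a smooth function $\omega(\pi,\lambda)$, and the first assertion follows.

The map $\gamma\mapsto T_\gamma$ is rational. So is its inverse, since $\gamma$ can be read off from the tangent hyperplane of $\Gamma^*$ at $T_\gamma$. These maps identify the real points of nonempty Zariski open subsets of the two hypersurfaces. Such points are dense in the real continuations, which gives the second assertion. The last follows because $\Gamma^*$ is locally closed. ∎

Thus the ordinary points form a dense open subset of $\Gamma$, and $\mathbb R(\Gamma^*)=\mathbb R(\pi,\lambda,\omega)$.

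## 3. THE DUALITY GAP OF THE SCALARIZED PROBLEM

Let $S\subset E$ be a patch with *weights* $\lambda_1,\dots,\lambda_m$. By this we mean affine functions on $E$ that are positive on $S$ and have sum $1$. For $S=\Gamma^*$ we use the coordinates $\lambda_i$ in (1).

**Definition 3.1.** A *gap identity* on $Y\subset S$ is a finite expansion

$$L_\eta(\zeta)=\sum_j a_j(\eta)\,\lambda_{i(j)}(\zeta)\,\bigl(u_j(\zeta)-u_j(\eta)\bigr)^2,\qquad \zeta,\eta\in Y,\tag{2}$$

with real functions $u_j$ and strictly positive functions $a_j$ on $Y$. It is *continuous* if all $a_j$ and $u_j$ are continuous.

Squares of this kind appear in the decomposition of the duality gap in [18, formula (4)]. The next two lemmas show that they determine whether a front can be realized.

**Lemma 3.1.** *Suppose a nonempty open subset $O$ of a front $\Gamma$ consists of efficient values of a ratio problem. Then a gap identity with semialgebraic $u_j$ holds on a nonempty open subset of $\{T_\gamma:\gamma\in O\}$.*

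*Proof.* We may take $O$ semialgebraic. The convex set

$$\{(x,y):\ y\ge\Phi(x,z)\text{ for some }z\text{ with }(x,z)\in\mathcal A\}$$

contains $O$ in its boundary. A supporting hyperplane at $\gamma\in O$ must be tangent to $O$, so $T_\gamma$ is nonnegative on this set.

For $\eta=T_\gamma$ choose $w(\eta)\in\mathcal A$ with value $\gamma$, semialgebraically in $\eta$. On some nonempty open set $Y$, all $w(\eta)$ lie in the relative interior of one face of $\mathcal A$. For $\zeta\in Y$, the scalarized objective $w\mapsto\zeta(x,\Phi(w))$ attains its minimum $0$ at $w(\zeta)$. Its linearization at $w(\zeta)$ therefore vanishes on that face.

The linearization of $s^2/t$ at a point where $s/t=u$ is $2us-u^2t$, and

$$\frac{s^2}{t}-(2us-u^2t)=t\Bigl(\frac st-u\Bigr)^2.\tag{3}$$

Evaluating the scalarized objective at $w(\eta)$ gives (2), with $a_j(\eta)=g_j(w(\eta))$, $u_j(\eta)=(f_j/g_j)(w(\eta))$ and $j\in J_{i(j)}$. ∎

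**Lemma 3.2.** *Let $X\subset\Gamma$ be compact. If a continuous gap identity holds on $Y=\{T_\gamma:\gamma\in X\}$, then $X$ consists of properly efficient values of a ratio problem with bounded $\mathcal A$.*

*Proof.* Take variables $z=(r,s,t)$ and put $\Phi_i=r_i+\sum_{i(j)=i}s_j^2/t_j$. The equations

$$\zeta(x,r)=\sum_j\lambda_{i(j)}(\zeta)\bigl(t_ju_j(\zeta)^2-2s_ju_j(\zeta)\bigr),\qquad \zeta\in Y,$$

are affine in $(x,r,s,t)$, so they define an affine subspace. For $\gamma=(x,y)\in X$ and $\eta=T_\gamma$, identity (2) shows that this subspace contains the point $w(\eta)$ with parameter $x$ and

$$t_j=a_j(\eta),\qquad s_j=a_j(\eta)u_j(\eta),\qquad r_i=y_i-\sum_{i(j)=i}a_j(\eta)u_j(\eta)^2.$$

We have $\Phi(w(\eta))=y$. Let $\mathcal A$ be the intersection of the subspace with a compact box that contains all $w(\eta)$ and on which all $t_j$ are positive. By (3),

$$\eta(x,\Phi(w))=\sum_j\lambda_{i(j)}(\eta)\,t_j\bigl(s_j/t_j-u_j(\eta)\bigr)^2\ge0\qquad\text{for } w\in\mathcal A,$$

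with equality at $w(\eta)$. Hence $\gamma$ is a properly efficient value. ∎

For $m=1$ the same identity governs the dual problems. A *convex quadratic set* is the solution set of finitely many inequalities $q_j\le0$, where the $q_j$ are convex polynomials of degree at most two. Such a set $\mathcal D$ *lifts* $Y\subset S$ if there is an affine map $\Pi$ with $Y\subset\Pi(\mathcal D)$ and $L_\eta\ge0$ on $\Pi(\mathcal D)$ for all $\eta\in Y$.

**Lemma 3.3.** *Let $m=1$.*

*(a) If a convex quadratic set lifts a nonempty open set $O\subset S$, then a gap identity with semialgebraic $u_j$ holds on a nonempty open subset of $O$.*

*(b) If a gap identity holds on $Y$, then some convex quadratic set lifts $Y$.*

*Proof.* (a) Work in the affine hull of $\mathcal D$ and discard the $q_j$ that vanish identically there. The others are negative at a generic point of $\mathcal D$, so Slater's condition holds.

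Take $O$ semialgebraic. Choose semialgebraically a preimage $w(\eta)\in\mathcal D$ of $\eta$, and Lagrange multipliers $b_j(\eta)$ for the minimization of $L_\eta\circ\Pi$. On a nonempty open set $Y$, the index set $J=\{j:b_j(\eta)>0\}$ is constant. Complementary slackness gives $q_j(w(\zeta))=0$ for $j\in J$ and $\zeta\in Y$.

The Lagrangian for $\eta$ has value and gradient zero at $w(\eta)$. Evaluating it at $w(\zeta)$ yields

$$L_\eta(\zeta)=\sum_{j\in J}b_j(\eta)\,|A_j(w(\zeta)-w(\eta))|^2,$$

where $|A_jw|^2$ is the quadratic part of $q_j$.

(b) Let $\mathcal D$ consist of the points $(\zeta,s,t)$ in the affine hull of $\{(\zeta,(u_j(\zeta))_j,(u_j(\zeta)^2)_j):\zeta\in Y\}$ that satisfy $s_j^2\le t_j$ for all $j$. Its projection to $E$ contains $Y$. On $\mathcal D$, identity (2) gives

$$L_\eta(\zeta)=\sum_ja_j(\eta)\bigl(t_j-2s_ju_j(\eta)+u_j(\eta)^2\bigr)\ge0.\qquad ∎$$

## 4. EXISTENCE OF GAP IDENTITIES

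For a patch $S$ with weights, put

$$Q=\lambda_1\Sigma+\dots+\lambda_m\Sigma\subset\mathbb R(S).$$

Since the weights have sum $1$, we have $\Sigma\subset Q$.

**THEOREM 4.1.** *If a gap identity with semialgebraic $u_j$ holds on a nonempty open set $Y\subset S$, then $L_\eta\in Q$ for some $\eta\in Y$.*

*Proof.* Shrink $Y$ so that it is connected and the $u_j$ are analytic. They then generate a finite extension $F$ of $\mathbb R(S)$. We show that its degree is odd.

Choose a primitive element $\alpha=\sum c_ju_j$ with real $c_j$. Let $\Psi\in\mathbb R(S)[T]$ be its monic minimal polynomial, and write $u_j=U_j(\alpha)$ with $U_j\in\mathbb R(S)[T]$. Choose $\eta\in Y$ at which the denominators of all these coefficients, and the discriminant of $\Psi$, are nonzero. The polynomial $\Psi$ divides both

$$T-\sum_jc_jU_j(T)\qquad\text{and}\qquad L_\eta-\sum_ja_j(\eta)\lambda_{i(j)}\bigl(U_j(T)-u_j(\eta)\bigr)^2.$$

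Since $\Psi$ is monic, this remains true after the coefficients are evaluated at $\eta$.

Let $\tau$ be a real root of $\Psi(\eta,T)$. As $L_\eta(\eta)=0$, the second polynomial gives $U_j(\eta,\tau)=u_j(\eta)$ for all $j$. The first then gives $\tau=\alpha(\eta)$, which is indeed a root. So $\Psi(\eta,T)$ has distinct roots, exactly one of which is real. Its degree is therefore odd.

By (2), the diagonal quadratic form with entries $(\lambda_{i(j)})_j$ and $-L_\eta$ has a nontrivial zero over $F$. Springer's theorem [10, Chapter VII] says that a quadratic form with a nontrivial zero over an extension of odd degree has one over the ground field. The last coordinate of this zero is nonzero, because the weights are positive on $S$. Dividing by its square gives $L_\eta\in Q$. ∎

For the converse we need three published theorems.

**(J)** (Jacobi [9]; see [12, Chapter 5].) Let $A$ be a finitely generated $\mathbb R$-algebra. Let $Q'\subset A$ contain $1$ and be closed under addition and under multiplication by squares. Assume that for every generator $a$ there is $R>0$ with $R\pm a\in Q'$. Then the set $\mathcal X$ of homomorphisms $A\to\mathbb R$ that are nonnegative on $Q'$ is compact. Every $a\in A$ with $\phi(a)>0$ for all $\phi\in\mathcal X$ belongs to $Q'$.

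**(Pa)** (Panin [14].) Let $\mathcal O$ be a regular local ring containing $\mathbb Q$. If a diagonal quadratic form with unit entries has a nontrivial zero over the fraction field of $\mathcal O$, then it has a zero over $\mathcal O$ with at least one unit coordinate.

**(SH)** (Scherer and Hol [16].) Let $I\subset\mathbb R[X]$ be an ideal containing $|X|^2-1$. A symmetric matrix polynomial that is positive definite on the real zero set of $I$ equals, modulo $I$, a finite sum $\sum ss^T$ with polynomial vectors $s$.

We also need two elementary lemmas. In both, $Y\subset S$ is compact.

**Lemma 4.1.** *Let $\eta\mapsto v_\eta$ be a continuous map from $Y$ into an open subset $\Omega$ of a finite-dimensional vector space. Then $v_\eta=\sum_lb_l(\eta)v_l$ for finitely many $v_l\in\Omega$ and continuous functions $b_l>0$.*

*Proof.* By compactness, there are finitely many $v_l\in\Omega$ whose convex hull contains all $v_\eta$ in its interior. Each $v_\eta$ is then a combination of all the $v_l$ with strictly positive coefficients. Since the $v_l$ span the space, such coefficients can locally be chosen continuously. A partition of unity joins the local choices. ∎

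Write $\Delta u=u(\zeta)-u(\eta)$. Let $\mathcal K$ be the convex cone of functions on $Y\times Y$ that have the form of the right side of (2), with continuous $u_j$ and continuous $a_j>0$.

**Lemma 4.2.** *Let all the functions below be continuous on $Y$.*

*(a) Let $b>0$ and $u$ be scalar functions, let $\beta,v$ be vector functions, and let $\lambda$ be a weight or the constant $1$. For every $\varepsilon>0$,*

$$b(\eta)\lambda(\zeta)\bigl(\Delta u-\langle\beta(\eta),\Delta v\rangle\bigr)^2+\varepsilon|\Delta v|^2\in\mathcal K.$$

*(b) If $\mu$ is a vector function with $|\mu|=1$, and $v$ is a polynomial in its components, then $|\Delta\mu|^2-\varepsilon(\Delta v)^2\in\mathcal K$ for all small $\varepsilon>0$.*

*Proof.* Apply Lemma 4.1 to the cone of positive definite matrices, and write the resulting matrices as sums of matrices of rank one. This shows that

$$\lambda(\zeta)\,(\Delta U)^TG(\eta)\,\Delta U\in\mathcal K\tag{4}$$

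for every continuous vector function $U$ and continuous $G\succ0$. For (a), use (4) with $U=(u,v)$ and add $\varepsilon(1-\lambda)|\Delta v|^2$. Here $1-\lambda$ is zero or a sum of weights.

For (b), call $v$ good if the assertion holds for it. The good functions include the constants. They form a vector space, since

$$2(\Delta v)^2+2(\Delta v')^2-(\Delta(v+v'))^2=(\Delta(v-v'))^2.$$

Because $|\mu|=1$, we also have

$$(\Delta v)^2+|\Delta\mu|^2=|\Delta(v\mu)-v(\eta)\Delta\mu|^2+|\Delta\mu|^2.$$

The right side is a positive definite form in $(\Delta(v\mu),\Delta\mu)$. By (4), it stays in $\mathcal K$ when a small multiple of $(\Delta(v\mu_l))^2$ is subtracted. Hence $v\mu_l$ is good whenever $v$ is good. Induction on the degree completes the proof. ∎

**THEOREM 4.2.** *Suppose $L_\eta\in Q$ for a dense set of $\eta\in S$. Then a continuous gap identity holds on every compact set $Y$ of simple points of $S$.*

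*Proof.* We may assume $Y\neq\emptyset$. We first place $S$ in a compact algebraic set. We then subtract weighted squares from $L_\eta$ until a nonnegative polynomial on that set remains, and finally decompose this polynomial.

*Step 1. A compact model.* Let $B=\mathbb R[\xi_1,\dots,\xi_n]$ be the integral closure of $\mathbb R[E]/(p)$ in $\mathbb R(S)$, and let $Z\subset\mathbb R^n$ be its set of real points. We use the argument of Artin and Mazur (cf. [2, section 8.4]).

Rings of analytic germs on $S$ are integrally closed, so the $\xi_l$ are analytic on $S$. The completed local ring of $B$ at $\xi(\eta)$ maps onto that of $S$ at $\eta$. By Zariski's theorem on normal varieties it is a domain of the same dimension, so the map is an isomorphism. Thus $\xi$ identifies $S$ with an open set of nonsingular points of $Z$. Normalization is an isomorphism over $\widehat S$, so we may also regard $\widehat S$ as a subset of $Z$. The two identifications agree on $S\cap\widehat S$.

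Put

$$\rho=\frac1{1+|\xi|^2},\qquad \mu=(2\rho\xi,\ 1-2\rho),\qquad A=\mathbb R[\mu]=\mathbb R[X]/I.$$

Since $|\mu|=1$, the real zero set $M$ of $I$ is compact. Since $A[1/\rho]=B[\rho]$, the map $\mu$ identifies $Z$ with $M\setminus\{\rho=0\}$. Hence $S$ is an open set of nonsingular points of $M$. Every element of $B$, multiplied by a sufficiently high power of $\rho$, belongs to $A$.

*Step 2. Cut-off functions.* The closed convex set

$$\mathcal C=\{\zeta\in E:L_\eta(\zeta)\ge0\text{ for all }\eta\in S\}$$

contains $S$. We claim that

$$L_\eta>0\quad\text{on }\mathcal C\setminus\{\eta\}.\tag{5}$$

Near $\eta$, write $S$ as a graph $t=\varphi(s)$ with $\nabla^2\varphi\succ0$ and $\eta=(s_0,\varphi(s_0))$. Suppose $(s,t)\in\mathcal C$ is a zero of $L_\eta$. Then $s'\mapsto t-\varphi(s')-\langle\nabla\varphi(s'),s-s'\rangle$ has a minimum at $s_0$. Differentiation gives $\nabla^2\varphi(s_0)(s-s_0)=0$, so $(s,t)=\eta$. This proves (5).

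Let $N$ be the open $r$-neighbourhood of $Y$ in $E$. For small $r$ we have $\widehat S\cap N\subset S$, and the closure $Y_1$ of $S\cap N$ is a compact subset of $S$. By (5), compactness and convexity, there is $c>0$ such that

$$L_\eta(\zeta)\ge 2c\,|\zeta-\eta|/r\qquad\text{for }\eta\in Y,\ \zeta\in\mathcal C,\ |\zeta-\eta|\ge r.\tag{6}$$

Choose a smooth function $\theta_0:S\to[0,1]$ with compact support $Y_2$, equal to $1$ on an open neighbourhood $O$ of $Y_1$. By the Weierstrass theorem, choose $\chi\in A$ with

$$\chi>0\text{ on }M,\qquad \chi>c\text{ on }Y_1,\qquad \chi<c\text{ on }M\setminus O.$$

For $\eta\in Y$ put $f_\eta=L_\eta-c+\chi$. By (6), $f_\eta>0$ on $S$.

*Step 3. A weighted sum of squares for $f_\eta$.* We prove that

$$f_\eta=\sum_jb_j(\eta)\lambda_{i(j)}s_j^2,\qquad s_j=p_j/q,\tag{7}$$

where $b_j>0$ is continuous on $Y$, $p_j,q\in B$, and $q$ has no zero on $Y_2$.

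Let $\mathcal P$ be the cone of affine functions that are nonnegative on $\mathcal C$. It is the closed convex cone generated by $1$ and the $L_\eta$, $\eta\in S$. By hypothesis, the convex cone $Q\cap\mathcal P$ is dense in $\mathcal P$. It therefore contains $\operatorname{int}\mathcal P$. Fix $\eta_0\in Y$ and put $e=1+L_{\eta_0}$. By (6), $e\in\operatorname{int}\mathcal P$.

Let $A'$ be the algebra generated by $A$ and the quotients $L/e$ with $L$ affine. Put $Q'=\{a\in A':ea\in Q\}$. This set contains $\Sigma\cap A'$, and in particular all $1\pm\mu_l$. It also contains $R\pm L/e$ for large $R$. Thus (J) applies. We claim that

$$\phi(f_\eta/e)>0\qquad\text{for }\phi\in\mathcal X,\ \eta\in Y.\tag{8}$$

First, $\phi$ is a limit of evaluations at points $\zeta_\nu\in\widehat S\setminus\{e=0\}$. Otherwise, for generators $a_l$ of $A'$ and some $\varepsilon>0$, the function $\sum_l(a_l-\phi(a_l))^2-\varepsilon$ would be nonnegative on that set. By (A) it would lie in $Q'$, although $\phi$ maps it to $-\varepsilon$.

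Next, the linear functional $\ell(L)=\phi(L/e)$ is nonnegative on $\mathcal P$ and satisfies $\ell(e)=1$. Moreover,

$$\phi(f_\eta/e)=\ell(L_\eta)+(\phi(\chi)-c)\,\ell(1).$$

If $\ell(1)=0$, then $\ell$ is the derivative along a recession direction $v\ne0$ of $\mathcal C$. Hence $\ell(L_\eta)=L_\eta(\eta+v)>0$ by (5).

If $\ell(1)>0$, then $\ell/\ell(1)$ is evaluation at the point $\zeta=\lim\zeta_\nu\in\mathcal C$. For $\zeta\notin N$ we have $L_\eta(\zeta)\ge2c$ and $\phi(\chi)\ge0$. For $\zeta\in N$ we have $\zeta_\nu\in Y_1$ for large $\nu$, so $\phi(\chi)>c$, while $L_\eta(\zeta)\ge0$. This proves (8).

Consider the finite-dimensional space spanned by $\chi$ and the affine functions. Its elements $f$ with $f>0$ on $Y_2$ and $\phi(f/e)>0$ for all $\phi\in\mathcal X$ form an open set containing every $f_\eta$. By Lemma 4.1, it suffices to represent each such $f$ as $\sum\lambda_{i(j)}(p_j/q)^2$ with $q\ne0$ on $Y_2$.

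By (J), $f\in Q$. At a point of $Y_2$ the local ring of $B$ is regular, and $f$ and the weights are units. So (Pa) gives, after clearing denominators, an identity

$$q_0^2f=\sum_j\lambda_{i(j)}r_j^2,\qquad q_0,r_j\in B,$$

in which not all of $q_0,r_j$ vanish at the point. The weights are positive there, so $q_0$ does not vanish. Adding finitely many such identities, we obtain a sum of squares $q\in B$, positive on $Y_2$, such that $qf$ is a weighted sum of squares in $B$. Then $f=q\,(qf)/q^2$ has the required form. Passing to a common denominator proves (7).

*Step 4. Reduction to a polynomial on $M$.* Let $\vartheta$ be the product of $q$ and a power of $\rho$, chosen so that $A$ contains all $\vartheta\lambda_is_j$ and all $\vartheta L$ with $L$ affine. Let $\psi$ be a smooth function of $X$ that has no zero on $\mu(Y)$. Put

$$\theta=\vartheta\,\psi(\mu),\qquad u_j=(1-\theta)s_j,\qquad \beta_j(\eta)=u_j(\eta)/\theta(\eta),$$

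and define near $Y$

$$D_\eta=L_\eta-\sum_jb_j(\eta)\lambda_{i(j)}\bigl(\Delta u_j-\beta_j(\eta)\Delta\theta\bigr)^2.\tag{9}$$

On $S$, this function has value and derivative zero at $\eta$. Since $\Delta u_j-\beta_j(\eta)\Delta\theta=u_j-\beta_j(\eta)\theta$, identity (7) gives

$$D_\eta=\theta(2-\theta)L_\eta+(1-\theta)^2(c-\chi)+\sum_jb_j(\eta)\beta_j(\eta)\lambda_{i(j)}\theta\bigl(2s_j(1-\theta)-\beta_j(\eta)\theta\bigr).$$

By the choice of $\vartheta$, the right side is a polynomial in $\mu$ and $\psi(\mu)$. Its coefficients depend continuously on $\eta$ and the numbers $\beta_j(\eta)$. We use it to define $D_\eta$ on all of $M$.

Choose a smooth $\psi_0$ whose restriction to $M$ is $\theta_0/\vartheta$ on $Y_2$ and zero elsewhere. This is possible because $\vartheta\neq0$ on $Y_2$, and $S$ is a submanifold that is open in $M$. For $\psi=\psi_0$ all $\beta_j$ vanish, and

$$D_\eta=\bigl(1-(1-\theta_0)^2\bigr)L_\eta+(1-\theta_0)^2(c-\chi),$$

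where $\theta_0$ and the first term are extended by zero. This function equals $L_\eta$ on $O$ and is positive on $M\setminus O$. Thus, for every $\eta\in Y$,

$$D_\eta>0\text{ on }M\setminus\{\eta\},\qquad\text{and }D_\eta|_S\text{ has a positive definite Hessian at }\eta.\tag{10}$$

Now take a polynomial $\psi$ sufficiently close to $\psi_0$ in the $C^2$ norm on a ball containing $M$ in its interior. The value and derivative of $D_\eta$ at $\eta$ remain zero by (9). Hence (10) persists near the diagonal by Taylor's formula, and elsewhere by compactness. We fix this $\psi$. Then $\theta\in A$, and $D_\eta$ is represented by a polynomial in $X$ of bounded degree with coefficients continuous in $\eta$.

*Step 5. Decomposition of $D_\eta$.* Let $g$ be a vector of generators of $I$. Along $S$ their gradients span the normal space of $M$, so the Jacobian of $g$ has constant rank. We can therefore subtract $\langle\kappa(\eta),g\rangle$, with $\kappa$ continuous, to make the full gradient of the representing polynomial vanish at $\mu(\eta)$. Adding a large multiple of $|g|^2$ makes its full Hessian there positive definite for all $\eta\in Y$. Neither operation changes $D_\eta$ on $M$.

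Put $\delta=X-\mu(\eta)$. Taylor's formula with integral remainder gives $D_\eta=\delta^TG_\eta(X)\delta$. Here $G_\eta$ is a symmetric matrix polynomial of bounded degree, continuous in $\eta$, and positive definite near the diagonal.

On the remaining compact part of $M\times Y$, we have $\delta^TG_\eta\delta>0$ by (10). There the matrix $|\delta|^2\mathrm{Id}-\delta\delta^T$ is positive semidefinite with kernel $\mathbb R\delta$. Adding a large multiple of it makes $G_\eta$ positive definite on all of $M$ and leaves $D_\eta$ unchanged.

Apply Lemma 4.1 and then (SH) to $G_\eta-\varepsilon\,\mathrm{Id}$, for a small $\varepsilon>0$. We obtain

$$D_\eta=\varepsilon|\Delta\mu|^2+\sum_lb_l'(\eta)\,\langle v_l(\zeta),\Delta\mu\rangle^2,$$

with continuous $b_l'>0$ and vectors $v_l$ with entries in $A$. Observe that

$$\langle v_l(\zeta),\Delta\mu\rangle=\Delta\langle v_l,\mu\rangle-\langle\mu(\eta),\Delta v_l\rangle.$$

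Together with (9), this expresses $L_\eta(\zeta)$ as $\varepsilon|\Delta\mu|^2$ plus finitely many terms

$$b(\eta)\lambda(\zeta)\bigl(\Delta u-\langle\beta(\eta),\Delta v\rangle\bigr)^2,$$

where every $v$ has entries in $A=\mathbb R[\mu]$. Add $\varepsilon'|\Delta v|^2$ to each such term. By Lemma 4.2(a), it then lies in $\mathcal K$. By Lemma 4.2(b), the remainder $\varepsilon|\Delta\mu|^2-\varepsilon'\sum|\Delta v|^2$ lies in $\mathcal K$ for small $\varepsilon'>0$. Hence $L_\eta(\zeta)\in\mathcal K$. ∎

## 5. THE CHARACTERIZATION OF THE FRONTS

We can now state the main result.

**THEOREM 5.1.** *For a front $\Gamma\subset\mathbb R^k\times\mathbb R^m$ in the sense of Definition 2.4, the following are equivalent.*

*(i) Every compact set of ordinary points of $\Gamma$ consists of properly efficient values of one ratio problem with a bounded feasible set.*

*(ii) Every nonempty open subset of $\Gamma$ contains a nonempty open set of efficient values of some ratio problem.*

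*(iii) For a dense set of points $(x,y)\in\Gamma$, there are sums of squares $\sigma_1,\dots,\sigma_m$ in the field $\mathbb R(\pi,\lambda,\omega)$ such that*

$$\langle\pi,x\rangle+\langle\lambda,y\rangle-\omega=\lambda_1\sigma_1+\dots+\lambda_m\sigma_m.$$

*Proof.* The ordinary points are open and dense, so (i) implies (ii). Condition (iii) says that $L_\eta\in Q$ for a dense set of $\eta\in\Gamma^*$. It follows from (ii) by Lemma 3.1 and Theorem 4.1. It implies (i) by Lemma 2.1, Theorem 4.2 and Lemma 3.2. ∎

The next theorem compares (iii) with a geometric condition.

**(T)** Every real tangent with $\lambda\in\operatorname{int}\mathbb R^m_+$ is nonnegative on $\Gamma$.

**THEOREM 5.2.** *The conditions of Theorem 5.1 imply (T). For $m\le2$ they are equivalent to (T). For arbitrary $m$ they hold if, for some $\delta>0$, every real tangent with all $\lambda_i>-\delta$ is nonnegative on $\Gamma$.*

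*Proof.* An affine function in $Q$ is nonnegative at the points of $\widehat{\Gamma^*}$ with positive weights. By Lemma 2.1 and continuity, (iii) implies (T).

Conversely, suppose a polynomial $g\in Q$ is positive on $\Gamma^*$, and every real tangent with $g>0$ is nonnegative on $\Gamma$. By Lemma 2.1 and (A), every $L_\eta$ lies in $\Sigma+g\Sigma\subset Q$.

For $m=1$ take $g=1$. For $m=2$ take $g=\lambda_1\lambda_2=\lambda_1\lambda_2^2+\lambda_2\lambda_1^2$. For the last assertion take

$$g=1-\sum_{i=1}^m\Bigl(\frac{1-\lambda_i}{1+\delta}\Bigr)^{2n},\qquad (1+\delta)^{2n}>m.$$

The inequality $g>0$ forces all $\lambda_i>-\delta$. Also $g$ is positive on the closed simplex. Hence $g\in Q$ by (J), applied to the weighted sums of squares in $\mathbb R[\lambda]/(\sum\lambda_i-1)$. ∎

*Remark 5.1.* No circular arc consists of efficient values of a ratio problem with $k=0$ and $m=2$. Such an arc would lie in the lower left quarter of its circle. The tangents of the upper right quarter then violate (T).

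*Remark 5.2.* For every $m\ge2$, each compact subset of $\{y>0:y_1\cdots y_m=1\}$ consists of properly efficient values of a ratio problem. Let $\Gamma$ be a relatively compact front in this hypersurface containing the subset. The real tangents satisfy $\omega^m=m^m\lambda_1\cdots\lambda_m$, so all points are ordinary. The real tangents with $\lambda>0$ are nonnegative on $\Gamma$ by the inequality of the means. If all $\lambda_i>-\delta$ and some $\lambda_i\le0$, then $|\omega|$ is small for small $\delta$, while $\langle\lambda,y\rangle$ has a positive lower bound on $\Gamma$. So Theorem 5.2 applies.

*Remark 5.3.* For $m=3$, condition (T) alone is insufficient. Consider the front $y_3=-3(y_1y_2)^{1/3}$ with $y_1,y_2>0$. Put $\alpha=\lambda_1/\lambda_3$ and $\beta=\lambda_2/\lambda_3$. Then $\omega/\lambda_3=-1/(\alpha\beta)$, and (T) follows from the inequality of the means. Condition (iii) would require

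$$\alpha y_1+\beta y_2+y_3+\frac1{\alpha\beta}=\alpha\sigma_1+\beta\sigma_2+\sigma_3\qquad\text{in }\mathbb R(\alpha,\beta).$$

Use the valuation given by the lexicographically least exponent. A nonzero sum of squares has its value in $2\mathbb Z^2$. The nonzero terms on the right therefore have values in distinct classes among $(1,0),(0,1),(0,0)$ modulo $2$. The left side has value $(-1,-1)$, a contradiction. Thus no open part of this front is realized.

*Remark 5.4.* The restriction to ordinary points in (i) cannot be dropped. Take $k=2$ and $m=1$, and let $\Gamma$ be the graph of the local Legendre transform at $0$ of

$$\varphi(s)=s_2^2+\tfrac12s_2^3+s_1^2\Bigl(2-\sqrt{1-s_2^2}\Bigr).$$

In suitable affine coordinates, $\Gamma^*$ is a small part of the graph $t=\varphi(s)$. Its equation is

$$\bigl(t-s_2^2-\tfrac12s_2^3-2s_1^2\bigr)^2=s_1^4(1-s_2^2).$$

All points with $s_1=0$ are singular. On the real continuation we therefore have $|s_2|\le1$ and $t\ge\varphi(s)\ge|s|^2/2$. Hence (T) holds if $\Gamma$ is small enough.

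Suppose a neighbourhood of the origin in $\Gamma$ were realized. The proof of Lemma 3.1, applied along $s_1=0$, would give a gap identity on an arc of the cubic $t=s_2^2+s_2^3/2$. This contradicts Theorem 4.1, because no tangent function is nonnegative on the whole cubic.

## 6. THE MULTIOBJECTIVE DUAL PROBLEM

We now determine which objectives have an explicit dual of the kind found in [18, section 6]. Let $U\subset\mathbb R^k$ be open, convex and semialgebraic. Let $h:U\to\mathbb R$ be smooth and semialgebraic, with positive definite Hessian. Its graph is a front with $m=1$.

**THEOREM 6.1.** *Assume that all points of the graph of $h$ are ordinary. The following are equivalent.*

*(a) On every compact $X\subset U$, the function $h$ is the attained optimal value of a scalar ratio problem $(P_x)$.*

*(b) For every compact $X\subset U$ there is a convex quadratic set $\mathcal D$ such that*

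$$h(x)=\max\{\langle s,x\rangle-c:\ (s,c,w)\in\mathcal D\},\qquad x\in X.\tag{11}$$

*(c) The graph of $h$ lies on or above every nonvertical tangent hyperplane of its real continuation.*

*Proof.* Theorems 5.1 and 5.2 show that (a), (c) and condition (iii) are equivalent. Identify $(s,c)$ with the function $y-\langle s,x\rangle+c$ in $E^*$. Then Theorem 4.2 and Lemma 3.3(b) show that (iii) implies (b).

Conversely, at an interior point of $X$, a maximizer in (11) must describe the tangent of $h$. Thus $\mathcal D$ lifts the corresponding open part of $\Gamma^*$. Lemma 3.3(a) and Theorem 4.1, applied to all small balls $X$, give (iii). ∎

For polynomials the assumption on ordinary points is unnecessary.

**Corollary 6.1.** *Let $h$ be a polynomial with positive definite Hessian on $U$. Then each of (a) and (b) is equivalent to*

$$h(x)\ge h(x')+\langle\nabla h(x'),x-x'\rangle\qquad\text{for all }x\in U,\ x'\in\mathbb R^k.\tag{12}$$

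*In particular, (a) and (b) hold if $h$ is also convex on $\mathbb R^k$.*

*Proof.* The real continuation is the whole graph, so (12) is (c). The proofs that (a) and (b) imply (c) did not use ordinary points. It remains to show that (12) makes every point over $U$ ordinary.

Fix $x\in U$ and a unit vector $v$, and put $d(t)=(h(x+tv)-h(x))/t$ for $t>0$. By (12),

$$t\,d'(t)=\partial_vh(x+tv)-d(t)\ge0.$$

For small $r>0$ and all $t\ge r$, it follows that

$$\partial_vh(x+tv)\ge d(r)\ge\partial_vh(x)+\kappa,$$

where $\kappa>0$ does not depend on $v$. Hence a tangent sufficiently close to the tangent at $x$ has its point of contact near $x$. ∎

Let $h_1,\dots,h_m$ satisfy (b), and fix a compact $X\subset U$ with corresponding sets $\mathcal D_1,\dots,\mathcal D_m$. For any system $Cx\le b$ whose solution set is nonempty and contained in $\operatorname{int}X$, consider

$$(P)\qquad \operatorname*{v-min}_{Cx\le b}\ \mathbf h(x),\qquad \mathbf h=(h_1,\dots,h_m).$$

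The standard passage from scalar to vector duals (cf. [3]) gives

$$(D)\qquad \operatorname{v-max}\ v\quad\text{s.t.}\quad
\begin{cases}
\lambda\in\operatorname{int}\mathbb R^m_+,\quad q\ge0,\quad (s_i,c_i,w_i)\in\mathcal D_i,\ \ i=1,\dots,m,\\[2pt]
\sum_i\lambda_is_i+C^Tq=0,\\[2pt]
\sum_i\lambda_i(v_i+c_i)+\langle q,b\rangle\le0.
\end{cases}$$

For fixed $\lambda$, all constraints are linear or convex quadratic. The sets $\mathcal D_i$ do not depend on $C$ or $b$.

**THEOREM 6.2.** *There are no feasible $x$ and $v$ with $\mathbf h(x)\le v$ and $\mathbf h(x)\ne v$. The Pareto-maximal values of $(D)$ are exactly the properly efficient values of $(P)$.*

*Proof.* For feasible points, (11) gives

$$\langle\lambda,\mathbf h(x)\rangle\ge-\langle q,Cx\rangle-\sum_i\lambda_ic_i\ge\langle\lambda,v\rangle.\tag{13}$$

This proves weak duality.

Let $\bar x$ minimize $\langle\lambda,\mathbf h\rangle$ for some $\lambda>0$. Choose maximizers in (11) at $\bar x$, so that $s_i=\nabla h_i(\bar x)$. Let $q$ be a multiplier for the linear constraints. Then every $v$ with $\langle\lambda,v\rangle\le\langle\lambda,\mathbf h(\bar x)\rangle$ is a feasible value of $(D)$. In particular $\mathbf h(\bar x)$ is feasible, and it is maximal by weak duality.

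Conversely, let $v$ be maximal. Suppose it lies outside the closed convex set $\{\mathbf h(x):Cx\le b\}+\mathbb R^m_+$. Then some $\lambda\ge0$ separates it strictly from this set. The feasible set of $(P)$ is compact, so $\lambda$ can be perturbed to be positive. By the preceding paragraph, $v+\varepsilon(1,\dots,1)$ is feasible for small $\varepsilon>0$, a contradiction. Hence $v\ge\mathbf h(x)$ for some feasible $x$. Now (13) shows that $v=\mathbf h(x)$ and that $x$ is properly efficient. ∎

## 7. THE SPECIAL CASE OF CONVEX BODIES

In this section $m=1$, and $S$ is the boundary of a convex body $K\subset\mathbb R^n$, $n\ge2$. It is a patch when it is smooth, semialgebraic and positively curved. As before, $p$ is its irreducible polynomial.

**THEOREM 7.1.** *Assume that $\partial K$ is a patch and that all its points are simple, as is the case if $\nabla p\ne0$ on $\partial K$. The following are equivalent.*

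*(i) $K$ is an affine image of a convex quadratic set.*

*(ii) $K$ is a projection of an intersection of finitely many ellipsoids.*

*(iii) $p$ does not change sign on $\mathbb R^n\setminus K$.*

*Proof.* Condition (iii) is equivalent to $\widehat S\subset K$. Indeed, $p$ changes sign near each point of $\widehat S$. Conversely, a sign change on the connected set $\mathbb R^n\setminus K$ forces a zero set of dimension $n-1$ there (cf. [2, section 4.5]), and such a set meets $\widehat S$.

Clearly (ii) implies (i). If (i) holds, Lemma 3.3(a) and Theorem 4.1 give $L_\eta\in\Sigma$ for a dense set of $\eta$. Hence $\widehat S\subset K$.

Now let $\widehat S\subset K$. By (A) and Theorem 4.2, a continuous gap identity holds on all of $S$. Since $K$ is bounded, a finite positive combination of the $L_\eta$ equals $1$. Insert (2) into this relation and complete the squares. After shifting and rescaling the $u_j$, we obtain $\sum u_j^2=1$.

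The $L_\eta$ span the affine functions, so by (2) the coordinates of $\zeta$ are polynomials in the $u_j$. Since the $a_j$ have a positive lower bound, Lemma 4.2(b) gives $L_\eta(\zeta)-\varepsilon|\zeta-\eta|^2\in\mathcal K$ for small $\varepsilon>0$. We may therefore take a new continuous gap identity whose first $n$ functions $u_j$ are the coordinates. Let $\Pi$ be the projection onto these coordinates.

The polynomials

$$q_\eta(w)=\sum_ja_j(\eta)(w_j-u_j(\eta))^2-L_\eta(\Pi w)$$

are strictly convex and vanish on $u(S)$. Apply Lemma 4.1 in the space of polynomials of degree at most two that vanish on $u(S)$. Every $q_\eta$ becomes a positive combination of finitely many strictly convex members $q_l$ of this space. The intersection of the ellipsoids $\{q_l\le0\}$ contains $u(S)$, and all $L_\eta\circ\Pi$ are nonnegative on it. Its projection is therefore $K$. ∎

For example, the oval of the cubic $y^2=x^3-x$ bounds a set that has a second-order cone representation by [15], but no convex quadratic one.

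Finally, recall that a polynomial $p$ with $p(0)=1$ is a *real zero polynomial* if its restriction to every real line through $0$ has only real roots. The closure of the component of $\{p\ne0\}$ containing $0$ is then convex, and is a section of a hyperbolicity cone. For nonsingular boundaries, the following result strengthens those of [13, 15] on the dual side.

**Corollary 7.1.** *Let $K\subset\mathbb R^n$, $n\ge2$, be this set for an irreducible real zero polynomial $p$. If $K$ is compact and $\nabla p\neq0$ on $\partial K$, then the polar body $K^\circ$ is a projection of an intersection of finitely many ellipsoids.*

*Proof.* The boundary $S=\partial K$ is a compact component of $\{p=0\}$, so $p$ vanishes on no line meeting $S$. By [13, Lemma 2.4], $S$ is positively curved.

For $\xi\in\widehat S$ put $\nu(\xi)=\nabla p(\xi)/\langle\nabla p(\xi),\xi\rangle$. The denominator is nonzero, because a nonsingular zero of $p$ is a simple root on its line through $0$ [13, Lemma 2.1]. As in Lemma 2.1, $\partial K^\circ=\nu(S)$ is a patch whose real continuation has the same closure as $\nu(\widehat S)$.

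Let $\tilde p$ be the homogenization of $p$. For $y\in S$ and $\xi\in\widehat S$, put $e=(1,0)$, $\bar y=(1,y)$ and $\bar\xi=(1,\xi)/|(1,\xi)|$. The Helton–Vinnikov theorem [8, 11] gives real symmetric matrices $A,B$ with

$$\tilde p(t_0e+t_1\bar y+t_2\bar\xi)=\det(t_0\,\mathrm{Id}+t_1A+t_2B).$$

Their eigenvalues are the roots of $\tilde p(te-\bar y)$ and $\tilde p(te-\bar\xi)$. Hence their norms are bounded independently of $\xi$, the matrix $A$ is positive semidefinite, and $\ker B$ is spanned by a unit vector $v$. Differentiation at $(0,0,1)$ gives

$$1-\langle\nu(\xi),y\rangle=v^TAv\ge0.$$

Thus $\nu(\widehat S)\subset K^\circ$.

Suppose $\nu(\xi_l)\to\nu(y)$. Along any subsequence on which $\bar\xi_l,A_l,B_l,v_l$ converge, the limits satisfy $Av=Bv=0$. Then $\tilde p$ vanishes on the span of $\bar y$ and $\lim\bar\xi_l$. Since $p$ vanishes on no line through $y$, these two vectors are proportional. Hence $\xi_l\to y$, and $\xi_l\in S$ for large $l$. All points of $\partial K^\circ$ are therefore simple, and Theorem 7.1 applies. ∎
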